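\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\polylog}{polylog}
\allowdisplaybreaks

\title{Faster than Mirror Descent: A Dimension-Independent\\ Quantum Query Speedup for Eigenvalue Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

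\begin{document}
\maketitle

\begin{abstract}
Quantum gradient estimation lets zeroth-order algorithms keep pace with classical first-order methods. We show that they can overtake these methods on the eigenvalue problems that arise from semidefinite programs, linear programs and zero-sum games, with only polylogarithmic dependence on the dimension. Let $f(y)=\lambda_{\max}(M_0+\sum_{i=1}^m y_iM_i)$, where the matrices are symmetric of order $n$ and $\|M_i\|_{\rm op}\le1$ for $i\ge1$. Given an oracle that evaluates $f$ at arbitrary real vectors with error $\eps^3/(\sqrt m\polylog(mn/\eps))$, we minimize $f$ over the simplex to accuracy $\eps$ using $\eps^{-23/12}\polylog(mn/\eps)$ quantum queries. Classical algorithms need $\Omega(\eps^{-2})$ queries, even with exact subgradients and $m,n=\cO(\eps^{-2})$. Our algorithm uses only that the subgradients of $f$ are bounded and form a set of small Gaussian width. Some such assumption is necessary: general Lipschitz convex functions on the simplex require $\Omega(\eps^{-2})$ quantum queries in dimension $\mathrm{poly}(1/\eps)$. All of our bounds concern queries, not running time.
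\end{abstract}

\section{Introduction}

Many problems in optimization and learning reduce to minimizing a nonsmooth convex function over the probability simplex $\Delta^m$. A central example is
\begin{equation}\label{e:eig}\tag{EIG}
\text{find }\tilde y\in\Delta^m\text{ with }f(\tilde y)\le\min_{y\in\Delta^m}f(y)+\eps,\qquad f(y)=\lambda_{\max}\Big(M_0+\sum_{i=1}^my_iM_i\Big).
\end{equation}
Here the $M_i$ are symmetric $n\times n$ matrices, and $\|M_i\|_{\rm op}\le1$ for $i\ge1$. Semidefinite programs (SDPs) with bounded solutions can be put in this form. Diagonal matrices give linear programs (LPs) and zero-sum games. Mirror descent solves \eqref{e:eig} with $\cO(\eps^{-2}\log m)$ subgradients, and the exponent $2$ is optimal for classical first-order methods \cite{NY83}.

Augustino et al.~\cite{AFH25} showed that a quantum computer attains the same rate from noisy values of $f$ alone, up to logarithms, and built SDP, LP and game solvers on this fact. Their algorithm estimates one subgradient and then takes one classical step, so it inherits the iteration count of mirror descent. This raises the question of whether the count itself can be reduced without paying a power of the dimension. There is reason for doubt, since no such speedup exists over gradient descent for general Lipschitz convex functions \cite{GKNS21}.

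In this paper we show that the answer is negative for the general problem studied in \cite{AFH25}, on the simplex, and positive for \eqref{e:eig}. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{s:black}, we consider convex functions whose subgradients have polylogarithmic Gaussian width and which can be evaluated on the whole space. We estimate the gradient of the Moreau envelope to mean squared error $\nu$ with $\tO(\nu^{-5/6})$ queries (Theorem~\ref{t:est-inf}). This gives minimization algorithms that beat the classical first-order rates, both in Euclidean space and on the simplex (Theorem~\ref{t:opt-inf}). See Table~\ref{tab}.
\item In Section~\ref{s:sdp}, we deduce that \eqref{e:eig} can be solved with $\tO(\eps^{-23/12})$ evaluations of $f$ (Theorem~\ref{t:main}), and we apply this to SDPs, LPs and zero-sum games.
\item In Section~\ref{s:lower}, we verify that the classical $\Omega(\eps^{-2})$ bound holds in our oracle model. We also prove that quantum algorithms need $\Omega(\eps^{-2})$ queries once the width assumption is dropped (Theorem~\ref{t:lower}).
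\end{itemize}

\paragraph{Notation.}
An unadorned $\|\cdot\|$ is the Euclidean or Hilbert space norm, and $\zeta$ is a standard Gaussian vector. For a bounded set $\cC$ we put $\|x\|_\cC=\sup_{g\in\cC}|\ip{g,x}|$. Square roots of vectors and the product $\circ$ act entrywise. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The notation $\tO$ hides powers of logarithms of all parameters, including the dimensions. ``Dimension-independent'' is meant up to such factors.

\section{Black-box setting: coherent proximal steps}\label{s:black}

\begin{table}[t]
\centering
\caption{\textit{Query complexities for $1$-Lipschitz convex objectives in high dimension.} ``Small width'' means polylogarithmic $\omega$ in Definition~\ref{d:width}. Queries may lie outside the feasible set. Quantum subgradient estimation matches the last column \cite{AFH25,AGGW20}.}\label{tab}
\medskip
\begin{tabular}{lllll}
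\toprule
Problem & Assumption & Quantum (0th order) & Result & Classical (1st order)\\
\midrule
\eqref{e:eig} & none & $\tO(\eps^{-23/12})$ & Thm~\ref{t:main} & $\widetilde\Theta(\eps^{-2})$\\
$\min_{\Delta^m}f$ & small width & $\tO(\eps^{-23/12})$ & Thm~\ref{t:opt-inf} & $\widetilde\Theta(\eps^{-2})$\\
$\min_{\Delta^m}f$ & none & $\Omega(\eps^{-2})$ & Thm~\ref{t:lower} & $\widetilde\Theta(\eps^{-2})$\\
$\min\phi+\frac\mu2\|\cdot\|^2$ & small width & $\tO((\mu\eps)^{-5/6})$ & Thm~\ref{t:opt-inf} & $\widetilde\Theta((\mu\eps)^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

We use the oracle of \cite{AFH25}.

\begin{definition}[$\theta$-approximate oracle]
A $\theta$-approximate oracle for $f:\R^d\to\R$ is the unitary $|x\rangle|b\rangle\mapsto|x\rangle|b\oplus\tilde f(x)\rangle$, where $\sup|\tilde f-f|\le\theta$. The query $x$ may be any vector with finite binary expansions.
\end{definition}

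Our algorithms do query points far from the feasible set. For \eqref{e:eig}, this means asking for the top eigenvalue of a linear combination of the $M_i$ with coefficients of both signs. Such queries are informative when a random perturbation changes the objective much less than its length suggests. The next definition quantifies this.

\begin{definition}[Width]\label{d:width}
Let $\omega\ge1$. A convex function $\phi:\R^d\to\R$ has \emph{width} $\omega$ if its subgradients lie in a compact convex subset $\cC$ of the Euclidean unit ball with $\E\|\zeta\|_\cC^2\le\omega^2$. A convex function $f:\R^m\to\R$ has \emph{simplex width} $\omega$ if its subgradients lie in a compact convex set $\cG\subseteq[-1,1]^m$ with $\E\|\sqrt\pi\circ\zeta\|_\cG^2\le\omega^2$ for every $\pi\in\Delta^m$.
\end{definition}

The algorithms know $\omega$, but not $\cC$ or $\cG$. A maximum of $n$ affine functions with slopes in the unit ball has width $\cO(\sqrt{\log 2n})$ in every dimension, whereas the Euclidean norm has width $\sqrt d$.

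Our basic subroutine estimates a whole proximal step. For $z\in\R^d$ and $\eta>0$, define
\begin{equation}\label{e:prox}
\phi_\eta(z)=\min_x\Big\{\phi(x)+\frac{\|x-z\|^2}{2\eta}\Big\},\qquad \bar x=\text{the minimizer},\qquad \bar g=\frac{z-\bar x}{\eta}.
\end{equation}

\begin{theorem}[Proximal estimation, informal version of Theorem~\ref{t:est}]\label{t:est-inf}
If $\phi$ has width $\omega$ and the oracle is sufficiently accurate, then $\tO(\omega^{11/6}\nu^{-5/6})$ queries sample, up to a small total variation error, a classical vector $\hat g$ with $\E\|\hat g-\bar g\|^2\le\nu$. Its mean is an $\eta\nu$-subgradient of $\phi$ at $\bar x$.
\end{theorem}

The construction has two parts. The first solves \eqref{e:prox} coherently. Fix $F=\tO(\omega/\nu)$, and take $d$ harmonic oscillators in their ground state, with rotating quadratures $Q_t$. At about $F^{5/6}$ random times $t\in[0,\ln F]$, we apply a phase proportional to a Gaussian smoothing of $\phi$, evaluated at
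\[
X_t=z+\eta e^{-t}Q_t .
\]
This discretizes an accelerated flow. Its Lyapunov function counts excitations above a displaced ground state, and it stays of order $\omega F$ whatever $d$ is.

The final position is $\bar x$, plus a short vector, plus Gaussian noise of size $\eta/F$ in each of the $d$ coordinates. The noise hardly affects $\phi$, but its length grows like $\sqrt d$, so the measured position is useless as a step. The second part removes it. We repeat the first part at $\cO(\log d)$ geometrically decreasing scales without measuring, and add one shared Gaussian register to every query point. That register receives every momentum kick. The kicks double from one scale to the next, while the initial momentum uncertainty of the register stays fixed. One momentum measurement at the end therefore gives $\hat g$.

\begin{theorem}[Informal version of Theorems~\ref{t:euc} and~\ref{t:simplex}]\label{t:opt-inf}
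With an oracle of sufficiently small inverse-polynomial error, a quantum algorithm finds an $\eps$-minimizer with probability at least $2/3$ in each of the following settings.
\begin{itemize}[leftmargin=*]
\item Euclidean: for $\phi+\frac\mu2\|\cdot\|^2$, where $\phi$ has width $\omega$ and $\mu\eps\le1$, it uses $\tO(\omega^{11/6}(\mu\eps)^{-5/6})$ queries.
\item Simplex: for $f$ of simplex width $\omega$ on $\Delta^m$, it uses $\tO(\omega^{11/6}\eps^{-23/12})$ queries.
\end{itemize}
\end{theorem}

On the simplex we run multiplicative weights, replacing each subgradient by a proximal estimate in the local norm of the current weights. The difficulty is that $\hat g$ is the outcome of a momentum measurement. It need not be an average of subgradients, and its coordinates are unbounded. We use convexity to show that they have cubic tails. Clipping at $1/\eta$ then causes bias $\cO(\eta^2)$, which permits steps of size $\eta=\sqrt\eps$ instead of $\eps$. The result is $\tO(\eps^{-3/2})$ rounds of $\tO(\eps^{-5/12})$ queries each.

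\paragraph{Related work.}
The closest work is \cite{AFH25}, which builds on Jordan's gradient algorithm \cite{Jor05} and its extensions \cite{GAW19,AGGW20,CCLW20}. Our readout is also a use of Jordan's phase kickback. Besides their lower bound, Garg et al.~\cite{GKNS21} obtained a quadratic speedup on one family of functions built from known coordinate directions, using Belovs's group testing algorithm \cite{Bel15}. Our theorems cover all instances of \eqref{e:eig}, whose subgradient directions are unknown. The speedups of Sidford and Zhang \cite{SZ23} for stochastic convex optimization carry a power of the dimension. The recent near-linear lower bounds \cite{ACF26,Chi26} concern accuracies that shrink with the dimension.

Optimization by quantum dynamics was proposed by Leng et al.~\cite{LHLW23}, who adapted the Lyapunov analysis of \cite{WWJ16}. Chakrabarti et al.~\cite{CHW25} simulated that dynamics with $\tO(d^{3/2}\eps^{-2})$ queries. Our first part belongs to this line of work. It also borrows randomized smoothing \cite{DBW12}, randomly placed integration nodes \cite{SL19}, and the conversion of expectations into phases \cite{GAW19}. Stochastic estimates of Moreau gradients were used classically by Asi et al.~\cite{ACJJS21}. The ingredients we believe to be new are the dimension-free analysis, the multiscale readout and the tail bound.

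\section{Application to SDPs, LPs, and zero-sum games}\label{s:sdp}

The objective in \eqref{e:eig} has simplex width $1+\sqrt{2\ln 2n}$ (Lemma~\ref{l:sdpwidth}). This gives our main result.

\begin{theorem}[Eigenvalue optimization]\label{t:main}
Let $\eps\in(0,1/4]$. Given a $\theta$-approximate oracle for $f$ on $\R^m$ with $\theta\le\eps^3/(\sqrt m\polylog(mn/\eps))$, a quantum algorithm solves \eqref{e:eig} with probability at least $2/3$ using $\eps^{-23/12}\polylog(mn/\eps)$ queries.
\end{theorem}

\paragraph{Semidefinite programming.}
Consider the dual SDP in the normalization of \cite{AFH25}:
\begin{equation}\label{e:D}\tag{D}
\min\Big\{r_py_0+b^\top y:\ y\ge0,\ y_0I+\sum_{i=1}^m y_iA_i-C\succeq0\Big\}.
\end{equation}
Here $\|A_i\|_{\rm op},\|C\|_{\rm op}\le1$ and $\|b\|_\infty\le r_p$, some optimal solution has $\|y\|_1\le r_d$, and $r_p,r_d\ge1$. The best choice of $y_0$ is $\lambda_{\max}(C-\sum_iy_iA_i)$. Put $M_0=C/(2r_d)$, $M_i=(b_iI/r_p-A_i)/2$ and $M_{m+1}=0$. Then the value of \eqref{e:D} is $2r_pr_d\min_{\Delta^{m+1}}f$, and one further evaluation supplies a feasible $y_0$.

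\begin{corollary}[SDPs]
Let $\eps\in(0,1/2]$ and $\gamma=r_pr_d/\eps$. With probability at least $2/3$, a feasible $\eps$-optimal solution of \eqref{e:D} can be found with $\tO(\gamma^{23/12})$ quantum evaluations of this $f$ on $\R^{m+1}$, each with error $\gamma^{-3}m^{-1/2}/\polylog(mn\gamma)$.
\end{corollary}

For comparison, \cite{AFH25} uses $\tO(\gamma^2)$ evaluations with error $\tO(\gamma^{-5}m^{-9/2})$.

\paragraph{Linear programming and zero-sum games.}
For diagonal matrices the corollary applies to LPs, and an evaluation returns the largest constraint violation. For a game with payoff matrix $A\in[-1,1]^{m\times n}$, the function $f(y)=\max_j(A^\top y)_j$ is the value of a best response to $y$. Theorem~\ref{t:main} finds an $\eps$-optimal strategy for the minimizing player from $\tO(\eps^{-23/12})$ such values, queried at signed vectors $y$.

\begin{remark}
The comparison is with methods that see the instance through values and subgradients of $f$. Methods with access to the matrices themselves, such as mirror prox \cite{Nem04} and the quantum solvers of \cite{AG19,BGJST23}, work in a different model. We claim no improvement in running time over them.
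\end{remark}

\section{Lower bounds}\label{s:lower}

The next theorem shows that the speedup is real, and that it depends on the structure of the objective.

\begin{theorem}\label{t:lower}
The following bounds hold for success probability $2/3$, with queries allowed anywhere, when $\eps$ (respectively $\mu\eps$) is below an absolute constant.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A randomized classical algorithm with exact values and subgradients needs $\Omega(\eps^{-2})$ queries for \eqref{e:eig}, even for diagonal matrices with $m,n=\cO(\eps^{-2})$. It needs $\Omega(1/(\mu\eps))$ queries to minimize $\phi+\frac\mu2\|\cdot\|^2$, even in dimension $d=\cO(1/(\mu\eps))$ and for width $\cO(\sqrt{\log d})$.
\item For some $m=\cO(\eps^{-6}\log(1/\eps))$, a quantum algorithm needs $\Omega(\eps^{-2})$ evaluations, however accurate, to minimize over $\Delta^m$ a general convex function that is $1$-Lipschitz in $\ell_1$.
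\end{enumerate}
\end{theorem}

Part (a) is a standard argument \cite{NY83,BGP17}, which we include to cover our exact model. Part (b) combines the arguments of \cite{Nem94,GKNS21} with a clipping step. It shows that the exponent $2$ in the general $\ell_1$ theorem of \cite{AFH25} is optimal. For the related model of parallel queries on the $\ell_1$ ball, Diakonikolas and Guzm\'an \cite{DG20} proved a bound of $\Omega(\eps^{-2/3})$.

\section{Conclusion and discussions}

For eigenvalue objectives, quantum evaluation queries are polynomially more powerful than classical subgradient queries, with only logarithmic overhead in the size of the instance. The gain comes from keeping many gradient steps coherent and measuring only their sum.

\textit{Limitations and future work.} We count queries and do not analyze gate complexity. We also need the oracle far outside the simplex. We have no reason to think that $23/12$ is optimal: a better integrator would lower the exponent $5/6$, and lighter tails for the readout would permit longer steps. The exact quantum query complexity of \eqref{e:eig} remains open.

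\newpage
\appendix
\section*{Technical appendices}

The appendices contain the formal statements and all proofs.
\begin{itemize}
\item Appendix~\ref{a:prelim} collects facts about smoothing, oscillators and phase oracles.
\item Appendix~\ref{a:stage} analyzes the coherent proximal step at one scale.
\item Appendix~\ref{a:read} combines the scales into the estimator $\hat g$.
\item Appendix~\ref{a:opt} derives the optimization algorithms, and Appendix~\ref{a:lower} proves the lower bounds.
\end{itemize}

\section{Preliminaries}\label{a:prelim}

\subsection{Proximal maps and smoothing}

We use the following standard facts about \eqref{e:prox}. The pair $(\bar x,\bar g)$ is characterized by $z=\bar x+\eta\bar g$ and $\bar g\in\partial\phi(\bar x)$. The function $\phi_\eta$ has the $(1/\eta)$-Lipschitz gradient $z\mapsto\bar g$. If $\phi$ is $1$-Lipschitz, then $\phi\le\phi_\eta+\eta/2$. We write $S_ru(x)=\E\,u(x+r\zeta)$ for Gaussian smoothing, and $\Delta u$ for the Laplacian.

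\begin{lemma}\label{l:smooth}
Let $u=S_\rho u_0$ with $u_0$ $1$-Lipschitz. Then $\|\nabla^ku\|_{\rm HS}^2\le(k-1)!\,\rho^{2-2k}$ pointwise for $k\ge1$. If moreover $\nabla u_0\in\cC$ almost everywhere and $\E\|\zeta\|_\cC\le\omega$, then
\[
\|\nabla^2u\,y\|\le\|y\|_\cC/\rho\quad(y\in\R^d),\qquad\|\nabla\Delta u\|\le2\omega/\rho^2 .
\]
\end{lemma}
\begin{proof}
For bounded $h$, Parseval's identity for the Hermite expansion reads
\[
\sum_{l\ge0}\frac{r^{2l}}{l!}\|\nabla^lS_rh\|_{\rm HS}^2=S_r(h^2).
\]
For the first claim take $r=\rho$ and $h=\partial_iu_0$, and sum over $i$. For the second take $h=\ip{\nabla u_0,y}$ and keep the term $l=1$. For the third take $r=\rho/\sqrt2$ and $h=\Delta S_ru_0=r^{-1}\E\ip{\nabla u_0(\cdot+r\zeta),\zeta}$. Then $|h|\le\omega/r$ and $S_rh=\Delta u$.
\end{proof}

\subsection{Oscillator registers}

A register is a copy of $L^2(\R^d)$ with annihilation operators $a=(a_1,\dots,a_d)$, where $[a_j,a_k^\dagger]=\delta_{jk}$, and ground state $\psi_0$. For a vector $A$ of operators, $\|A\psi\|^2$ means $\sum_j\|A_j\psi\|^2$. The quadratures are
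\[
Q_t=e^{-it}a+e^{it}a^\dagger,\qquad P_t=Q_{t+\pi/2},\qquad[Q_{s,j},Q_{t,k}]=2i\sin(t-s)\,\delta_{jk}.
\]
In the ground state, $Q_t$ is a standard Gaussian vector. For smooth $u$,
\begin{equation}\label{e:calc}
[a,u(Q_t)]=e^{it}\nabla u(Q_t),\qquad
\partial_t\,u(Q_t)=\tfrac12(\nabla u\cdot P_t+P_t\cdot\nabla u)=\nabla u(Q_t)\cdot P_t-i\Delta u(Q_t).
\end{equation}
All states in our analysis are Schwartz functions, because smoothed Lipschitz functions have bounded derivatives of every positive order. Operator identities are understood on such states.

\begin{lemma}\label{l:couple}
Let $\alpha\in\mathbb C^d$ and $\tilde a=a-\alpha$. Let $q$ be the outcome of measuring $e^{-it}\tilde a+e^{it}\tilde a^\dagger$ in a state $\chi$. There is a coupling of $q$ and $\zeta$ with $\E\|q-\zeta\|^2\le4\|\tilde a\chi\|^2$.
\end{lemma}
\begin{proof}
Represent the register on $L^2(\gamma_d)$, where $\gamma_d$ is the standard Gaussian measure, so that the measured operator is multiplication by $q$ and $e^{-it}\tilde a=\nabla$. The law of $q$ is $|\chi|^2\gamma_d$. By the logarithmic Sobolev inequality \cite{Gro75}, its relative entropy with respect to $\gamma_d$ is at most $2\int\|\nabla\chi\|^2d\gamma_d=2\|\tilde a\chi\|^2$. By Talagrand's inequality \cite{Tal96}, the squared $2$-Wasserstein distance to $\gamma_d$ is at most twice the relative entropy.
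\end{proof}

The next lemma bounds the remainder in the Moyal expansion of a commutator, uniformly in $d$.

\begin{lemma}\label{l:comm}
Let $u=S_\rho u_0$ and $v=S_\rho v_0$, where $u_0,v_0$ are $1$-Lipschitz. Let $\kappa=2\sin(t-s)$ satisfy $|\kappa|\le\rho^2/2$. Then
\[
\big\|\,[u(Q_s),v(Q_t)]-i\kappa\,\nabla u(Q_s)\cdot\nabla v(Q_t)\big\|_{\rm op}\le\kappa^2/\rho^2 .
\]
\end{lemma}
\begin{proof}
First let $u_0,v_0$ have compact support. Insert the Fourier representations of $u$ and $v$, and use the Weyl relation $e^{i\xi'\cdot Q_t}e^{i\xi\cdot Q_s}=e^{i\kappa\xi\cdot\xi'}e^{i\xi\cdot Q_s}e^{i\xi'\cdot Q_t}$. Expanding the scalar exponential gives
\[
v(Q_t)u(Q_s)=\sum_{k\ge0}\frac{(-i\kappa)^k}{k!}\sum_{I\in[d]^k}\partial_Iu(Q_s)\,\partial_Iv(Q_t).
\]
The expansion converges absolutely, since the transforms decay like $e^{-\rho^2\|\xi\|^2/2}$ and $|\kappa|<\rho^2$. The inner sum is a row of operators times a column. For $k\ge1$ its norm is therefore at most $\sup\|\nabla^ku\|_{\rm HS}\sup\|\nabla^kv\|_{\rm HS}\le(k-1)!\rho^{2-2k}$. The terms with $k\ge2$ sum to at most $\sum_{k\ge2}|\kappa|^k\rho^{2-2k}/k\le\kappa^2/\rho^2$.

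In general, approximate $u_0,v_0$ by compactly supported $1$-Lipschitz functions that agree with them on growing balls. Matrix elements between Schwartz functions converge by dominated convergence.
\end{proof}

\subsection{Implementing phase kicks}

A \emph{kick} of weight $\beta$ and radius $r$ is the unitary $\exp(-i\beta S_r\phi(X))$, where $X$ is a known affine function of commuting quadratures.

\begin{lemma}\label{l:impl}
Let $\phi$ have width $\omega$. Consider a circuit on finitely many registers that has a fixed initial state, $L$ kicks with $\beta_kr_k\le1$, and a fixed final measurement with countably many outcomes. For $\xi\in(0,1/2)$, its output can be sampled on finitely many qubits to total variation error $\xi+\cO(\theta\sum_k\beta_k)$, using $\cO(L(\omega+\log(L/\xi)))$ queries to a $\theta$-approximate oracle.
\end{lemma}
\begin{proof}
By inserting rotations, write the circuit as an alternation of fixed unitaries and kicks that are diagonal in position. Let $\Pi_h$ project onto functions that vanish outside the cube of radius $2^h$ and are constant on dyadic cells of side $2^{-h}$. Replace the initial state by its normalized projection. Replace each fixed unitary $U$ by $\Pi_hU\Pi_h$, dilated with an ancilla, and compress the measurement likewise. Evaluate each kick at the cell centers.

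Up to a global phase we may assume $\phi(0)=0$. The $1$-Lipschitz functions with $\phi(0)=0$ are compact under locally uniform convergence, and every intermediate state depends continuously on $\phi$. These states thus form a compact set, on which $\Pi_h\to I$ uniformly. Hence some $h$ independent of $\phi$ gives error at most $\xi/2$.

It remains to implement a kick on the grid. Write $S_r\phi(x)=\phi(x)+\E[\phi(x+r\zeta)-\phi(x)]$. The phase of the first term costs two queries. The difference in the second term has absolute value at most $r\|\zeta\|_\cC$. By Gaussian concentration, clipping it at $r(\omega+s)$ with $s\ge1$ changes its mean by at most $re^{-s^2/2}$.

Prepare a finely discretized $\zeta$, compute the clipped difference, rotate an ancilla by it, and uncompute. With four queries, this block-encodes the mean divided by $r(\omega+s)$. Given a block encoding of $H/\lambda$, one can implement $e^{-iH}$ to error $\xi'$ with $\cO(\lambda+\log(1/\xi'))$ uses \cite{LC19}. Here $\lambda=\beta r(\omega+s)\le\omega+s$. Take $\xi'$ to be a small multiple of $\xi/L$, and $s=\sqrt{2\ln(1/\xi')}$. The oracle error changes each phase by $\cO(\beta\theta)$, and the errors add over the kicks.
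\end{proof}

\section{The coherent proximal step}\label{a:stage}

Fix $\phi$ of width $\omega$, a center $z$, and parameters $\eta>0$ and $F\ge16$. Let $\bar x,\bar g$ be as in \eqref{e:prox}. Put
\[
\rho=F^{-1/6},\qquad L=\lceil F^{5/6}\ln F\rceil,\qquad\delta=(\ln F)/L\le F^{-5/6},\qquad t_k=k\delta,
\]
and for $0\le t\le t_L=\ln F$ put
\[
\sigma_t=\eta e^{-t},\qquad b_t=e^{2t}/\eta,\qquad X_t=z+\sigma_tQ_t,\qquad V_t=b_t\,(S_{\rho\sigma_t}\phi)(X_t).
\]

\paragraph{The procedure $\mathsf{Stage}(z,\eta)$.}
Start a register in $\psi_0$. For $k=1,\dots,L$, draw $\tau_k$ uniformly from $[t_{k-1},t_k]$ and apply $U_k=e^{-i\delta V_{\tau_k}}$.

\medskip
The $k$th kick has weight $\beta_k=\delta b_{\tau_k}$, and its weight times its radius is $\delta\rho e^{\tau_k}\le1$. The total weight $B=\sum_k\beta_k$ always satisfies
\begin{equation}\label{e:B}
F^2/(3\eta)\le B\le F^2/\eta .
\end{equation}
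Let $u_t(q)=\sigma_t^{-1}\E\,\phi(z+\sigma_t(q+\rho\zeta))$. Lemma~\ref{l:smooth} applies to $u_t$, and $V_t=e^tu_t(Q_t)$. We write $G_t=\nabla u_t(Q_t)$ for the gradient operator, which takes values in $\cC$, and put $\tilde G_t=G_t-\bar g$.

\subsection{A Lyapunov function without zero-point energy}

We measure excitations relative to the trajectory
\[
\alpha_t=-\tfrac{1+i}2\,e^{(1+i)t}\,\bar g,\qquad\text{for which}\quad\dot\alpha_t=-ie^{(1+i)t}\bar g .
\]
Let $\tilde a_t=a-\alpha_t$ and $N_t=\tilde a_t^\dagger\cdot\tilde a_t$. Let $\tilde Q_t,\tilde P_t$ be the quadratures built from $\tilde a_t$. Direct substitution gives $\tilde Q_t=Q_t+e^t\bar g$ and $\tilde P_t=P_t+e^t\bar g$, and so
\begin{equation}\label{e:X}
X_t=\bar x+\sigma_t\tilde Q_t,\qquad P_t-Q_t=\tilde P_t-\tilde Q_t=(i-1)\tilde Q_t-2ie^{-it}\tilde a_t .
\end{equation}
Define the nonnegative functions
\[
h(x)=\phi(x)-\phi(\bar x)-\ip{\bar g,x-\bar x},\qquad h^*(x)=\phi(\bar x)-\phi(x)-\ip{\nabla\phi(x),\bar x-x},
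\]
the second almost everywhere. Define the nonnegative operators
\[
W_t=b_t(S_{\rho\sigma_t}h)(X_t),\qquad D_t=b_t(S_{\rho\sigma_t}h^*)(X_t),\qquad\Phi_t=N_t+W_t .
\]

\begin{lemma}\label{l:cont}
We have $\partial_t\Phi_t+i[V_t,N_t]=W_t-D_t$. In any fixed state $\chi$,
\[
\partial_t\ip{W_t}\le\ip{W_t}+4e^t\|\tilde a_t\chi\|,\qquad\|\partial_tG_t\,\chi\|\lesssim\rho^{-1}\big(\|\tilde a_t\chi\|+\omega/\rho\big).
\]
\end{lemma}
\begin{proof}
The point $x=X_t+\rho\sigma_t\zeta$ has time derivative $\sigma_t\tilde P_t-(x-\bar x)$. Also $\ip{\nabla h(x),x-\bar x}=h(x)+h^*(x)$, $\dot b_t=2b_t$ and $b_t\sigma_t=e^t$. By \eqref{e:calc},
\[
\partial_tW_t=W_t-D_t+Z_t,\qquad Z_t=\tfrac{e^t}2\big(\tilde G_t\cdot\tilde P_t+\tilde P_t\cdot\tilde G_t\big).
\]
In $Z_t$, move annihilation operators to the right and creation operators to the left. This produces the terms $\mp\frac i2e^t\Delta u_t$, which cancel, so
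\[
Z_t=-ie^{(1-i)t}\,\tilde G_t\cdot\tilde a_t+ie^{(1+i)t}\,\tilde a_t^\dagger\cdot\tilde G_t .
\]
On the other hand, $\partial_t\tilde a_t+i[V_t,\tilde a_t]=-ie^{(1+i)t}\tilde G_t$. Hence $\partial_tN_t+i[V_t,N_t]=-Z_t$, which proves the identity. The first inequality follows from $\|\tilde G_t\chi\|\le2$.

For the second inequality, the heat equation gives $\partial_t\nabla u_t(q)=-\nabla^2u_t(q)\,q-\rho^2\nabla\Delta u_t(q)$. With \eqref{e:calc} and \eqref{e:X},
\[
\partial_tG_t=\nabla^2u_t(Q_t)\big((i-1)\tilde Q_t-2ie^{-it}\tilde a_t\big)-(i+\rho^2)\nabla\Delta u_t(Q_t).
\]
By Lemma~\ref{l:smooth}, $\|\partial_tG_t\chi\|\lesssim\rho^{-1}\ip{\|\tilde Q_t\|_\cC^2}^{1/2}+\rho^{-1}\|\tilde a_t\chi\|+\omega\rho^{-2}$. Since $\|\cdot\|_\cC\le\|\cdot\|$, Lemma~\ref{l:couple} gives $\ip{\|\tilde Q_t\|_\cC^2}^{1/2}\le\omega+2\|\tilde a_t\chi\|$.
\end{proof}

\subsection{Discretization}

Let $\psi_k=U_k\cdots U_1\psi_0$. In this subsection $\E$ averages over the times $\tau_k$.

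\begin{lemma}\label{l:disc}
For every $k\le L$ we have $\E\ip{\Phi_{t_k}}_{\psi_k}\lesssim\omega e^{t_k}$. Moreover $\E\sum_k\delta\ip{D_{\tau_k}}_{\psi_{k-1}}\lesssim\omega F$.
\end{lemma}
\begin{proof}
Consider one step. Write $t=t_{k-1}$, $t'=t_k$, $\tau=\tau_k$ and $U=U_k$, and condition on $\psi=\psi_{k-1}$. Brackets without a subscript denote expectations in $\psi$. Put $\cE=\ip{\Phi_t}$ and $\chi_\lambda=e^{-i\lambda V_\tau}\psi$ for $0\le\lambda\le\delta$. By \eqref{e:calc},
\begin{equation}\label{e:kick}
e^{i\lambda V_\tau}\,a\,e^{-i\lambda V_\tau}=a-i\lambda e^{(1+i)\tau}G_\tau .
\end{equation}
Since $\|\dot\alpha_s\|\le e^s$, it follows that $\|\tilde a_s\chi_\lambda\|\le\sqrt\cE+2\delta e^{t'}$ for $s\in[t,t']$. Also $\delta e^{t'}\le1/\rho$. Lemma~\ref{l:cont} therefore gives
\begin{equation}\label{e:var}
\|(G_s-G_{s'})\chi_\lambda\|\lesssim\Gamma:=\frac\delta\rho\Big(\sqrt\cE+\frac\omega\rho\Big)\qquad(s,s'\in[t,t']).
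\end{equation}

\emph{Effect of the kick on $N$.} We have $\tilde a_{t'}=\tilde a_\tau+i(t'-\tau)e^{(1+i)\tau}\bar g+\cO(\delta^2e^t)$, where the last term is a scalar vector. Expanding the square in \eqref{e:kick},
\[
\ip{U^\dagger N_{t'}U}=\ip{N_{t'}}+\delta\ip{i[V_\tau,N_\tau]}+\delta^2e^{2\tau}\|G_\tau\psi\|^2-2\delta(t'-\tau)e^{2\tau}\ip{G_\tau\cdot\bar g}+\cO(\delta^3e^{2t}).
\]

\emph{Effect of the kick on $W$.} We have $\ip{U^\dagger W_{t'}U}=\ip{W_{t'}}+\int_0^\delta\ip{i[V_\tau,W_{t'}]}_{\chi_\lambda}d\lambda$. Lemma~\ref{l:comm} applies to $e^{-\tau}V_\tau$ and $e^{-t'}W_{t'}/2$, because $2\delta\le\rho^2/2$. In operator norm it gives
\[
i[V_\tau,W_{t'}]=-2(t'-\tau)e^{2\tau}\,G_\tau\cdot\tilde G_{t'}+\cO(\delta^2e^{2t}/\rho^2).
\]
By \eqref{e:var}, replacing $\tilde G_{t'}$ with $\tilde G_\tau$ changes $\ip{G_\tau\cdot\tilde G_{t'}}_{\chi_\lambda}$ by $\cO(\Gamma)$. The resulting operator commutes with $V_\tau$. Since $\delta/\rho^2\le\Gamma$,
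\[
\ip{U^\dagger W_{t'}U}=\ip{W_{t'}}-2\delta(t'-\tau)e^{2\tau}\ip{G_\tau\cdot\tilde G_\tau}+\cO(\delta^2e^{2t}\Gamma).
\]

\emph{Averaging over $\tau$.} The second-order terms in these two formulas add up to
\[
\delta\big(\delta-2(t'-\tau)\big)\,e^{2\tau}\|G_\tau\psi\|^2 .
\]
The factor $\delta-2(t'-\tau)$ has mean zero, and $e^{2\tau}\|G_\tau\psi\|^2=e^{2t}(\|G_t\psi\|^2+\cO(\Gamma))$ by \eqref{e:var}. So their mean is $\cO(\delta^2e^{2t}\Gamma)$. The mean of $\delta\ip{i[V_\tau,N_\tau]}$ is $\int_t^{t'}\ip{i[V_s,N_s]}ds$. By Lemma~\ref{l:cont},
\begin{equation}\label{e:step}
\E_\tau\ip{U^\dagger\Phi_{t'}U}=\cE+\int_t^{t'}\ip{W_s}\,ds-\delta\,\E_\tau\ip{D_\tau}+\cO(\delta^2e^{2t}\Gamma).
\end{equation}

\emph{Summing the errors.} Put $c_t=(e^t/F)^{1/2}\le1$. Since $\delta^2/\rho\le F^{-3/2}$,
\[
\delta^2e^{2t}\Gamma\le\delta F^{-3/2}e^{2t}\big(\sqrt\cE+\omega F^{1/6}\big)\lesssim\delta c_t(\cE+\omega e^t).
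\]
The first inequality of Lemma~\ref{l:cont} and $\delta\le F^{-1/2}$ give, for $s\in[t,t']$,
\[
\ip{W_s}\le\cE+\cO\big(\delta(\cE+e^t\sqrt\cE+\delta e^{2t})\big)\le\cE+\cO\big(c_t(\cE+\omega e^t)\big).
\]
Let $y_k=e^{-t_k}\E\ip{\Phi_{t_k}}_{\psi_k}+\omega$. Then \eqref{e:step} implies
\[
y_k+e^{-t_k}\,\delta\,\E\ip{D_{\tau_k}}_{\psi_{k-1}}\le\big(1+\cO(\delta c_{t_{k-1}})\big)\,y_{k-1}.
\]
Initially $\ip{N_0}=\|\alpha_0\|^2\le1$. Also $h(x)\le2\|x-\bar x\|_\cC$, so $\ip{W_0}\le2(1+2\omega)$. Thus $y_0\lesssim\omega$. Since $\sum_k\delta c_{t_{k-1}}\lesssim1$, we get $y_k\lesssim\omega$ for all $k$. Summing the last display and using $e^{t_k}\le F$ gives the second claim.
\end{proof}

Let $\cU_k=U_k\cdots U_1$. The total momentum transferred by the kicks, in the Heisenberg picture, is
\[
K=\sum_{k=1}^L\beta_k\,\cU_{k-1}^\dagger G_{\tau_k}\cU_{k-1}.
\]

\begin{proposition}\label{p:stage}
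The procedure $\mathsf{Stage}(z,\eta)$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The outcome of measuring $X_{\ln F}$ at the end can be written as $\bar x+(\eta/F)(\zeta+e)$, where $\zeta$ is standard Gaussian and $\E\|e\|^2\lesssim\omega F$.
\item $\E\|(K/B-\bar g)\psi_0\|^2\lesssim\omega/F$.
\item For every choice of the times, $g'=\ip{K}_{\psi_0}/B$ lies in $\cC$ and satisfies $\phi(x)\ge\phi(\bar x)+\ip{g',x-\bar x}-s$ for all $x$. Here $s\ge0$ and $\E s\lesssim\eta\omega/F$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from \eqref{e:X} and Lemmas~\ref{l:couple} and~\ref{l:disc}.

For (b), let $A_k=\cU_k^\dagger\tilde a_{t_k}\cU_k$ and $\lambda_k=e^{(1-i)\tau_k}/\eta$. By \eqref{e:kick} and the formula for $\dot\alpha_t$,
\[
\beta_k\,\cU_{k-1}^\dagger\tilde G_{\tau_k}\cU_{k-1}=i\lambda_k(A_k-A_{k-1})+\cO(\delta\beta_k).
\]
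Sum by parts. We have $|\lambda_k|\le F/\eta$ and $|\lambda_{k+1}-\lambda_k|\lesssim\delta e^{t_k}/\eta$. So the coefficients of $A_0,\dots,A_L$ are bounded by deterministic numbers whose sum is $\cO(F/\eta)$. Lemma~\ref{l:disc} gives $\E\|A_k\psi_0\|^2\lesssim\omega F$. By Minkowski's inequality,
\[
\big(\E\|(K-B\bar g)\psi_0\|^2\big)^{1/2}\lesssim\frac F\eta\sqrt{\omega F}+\frac{\delta F^2}\eta .
\]
Now use \eqref{e:B} and $\delta\le F^{-1/2}$.

For (c), the tangent inequality at a point $x'$ reads $\phi(x)\ge\phi(\bar x)+\ip{\nabla\phi(x'),x-\bar x}-h^*(x')$. Average it over $x'=X_{\tau_k}+\rho\sigma_{\tau_k}\zeta$ in the state $\psi_{k-1}$, and over $k$ with weights $\beta_k/B$. This gives the claim with $s=B^{-1}\sum_k\delta\ip{D_{\tau_k}}_{\psi_{k-1}}$, which Lemma~\ref{l:disc} bounds.
\end{proof}

\section{Reading out the proximal gradient}\label{a:read}

\begin{theorem}[Proximal estimation]\label{t:est}
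Let $\phi:\R^d\to\R$ have width $\omega$. Let $z\in\R^d$, $\eta>0$, $\nu\in(0,1)$ and $R\ge1$. There is a random vector $\hat g$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E\|\hat g-\bar g\|^2\le\nu$;
\item $\E\hat g\in\cC$, and $\phi(x)\ge\phi(\bar x)+\ip{\E\hat g,x-\bar x}-\eta\nu$ for all $x$;
\item $\Pr[|\ip{\hat g,v}|\ge\lambda]\lesssim\lambda^{-3}$ whenever $\lambda\ge1$, $\|v\|_\cC\le1$ and $\|v\|\le R$.
\end{enumerate}
For $\xi\in(0,1/2)$, it can be sampled to total variation error $\xi+\cO(\theta B_*)$ with
\[
\omega^{11/6}\nu^{-5/6}\polylog\big(d\omega R/(\nu\xi)\big)
\]
queries to a $\theta$-approximate oracle. Here $F=C\omega\nu^{-1}\ln^2(2+d+R)$ for an absolute constant $C$, and $B_*=(F/\eta)(F+\sqrt{dF}+R)$.
\end{theorem}

\begin{proof}
\emph{The circuit.} Let $J$ be the least integer with $2^J\ge3(1+\sqrt{d/F}+R/F)$, and put $\eta_j=2^{-j}\eta$. Prepare a readout register in the real Gaussian state whose position $w$ has law $(\eta/F)\zeta$. Its momentum is $\mathsf p=-i\nabla_w$. Put $z_0=z+w$. For $j=0,\dots,J$, run $\mathsf{Stage}(z_j,\eta_j)$ on a fresh register, controlled on $z_j$, and put
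\[
z_{j+1}=\tfrac12\big(z_j+X^{(j)}_{\ln F}\big)=z_j+(\eta_{j+1}/F)\,Q^{(j)}_{\ln F}.
\]
Nothing is measured between stages. Each $z_j$ is an affine function of $w$ and the final quadratures of the earlier registers, and $w$ enters it with coefficient one.

Let $B_j$ be the weight of stage $j$, and now let $B=\sum_jB_j$. By \eqref{e:B},
\begin{equation}\label{e:weights}
B_*\le B\le12B_*,\qquad B_j/B\le3\cdot2^{j-J}.
\end{equation}
Measure $\mathsf p$ and set $\hat g=-\mathsf p/B$. Finally, round $\hat g$ at random and without bias to a grid, moving it by at most $\min(\sqrt\nu/10,1/R)$. The rounding affects only the constants below, so we ignore it in the analysis. There are $(J+1)L$ kicks, and Lemma~\ref{l:impl} gives the stated cost and error.

\emph{The centers.} The operator $z_j$ commutes with every kick of stage $j$ and of the later stages. The joint law of $z_0,z_1,\dots$ is therefore the same as if each had been measured when it was defined. Let $(x_j,g_j)$ be the pair \eqref{e:prox} for $(z_j,\eta_j)$, and put $(x_{-1},g_{-1})=(\bar x,\bar g)$. By Proposition~\ref{p:stage}(a),
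\[
z_j=x_{j-1}+\eta_jg_{j-1}+(\eta_j/F)(\zeta_j+e_j),
\]
where $\zeta_j$ is standard Gaussian, $e_0=0$ and $\E\|e_j\|^2\lesssim\omega F$. Put $d_j=g_j-g_{j-1}$. Since also $z_j=x_j+\eta_jg_j$,
\begin{equation}\label{e:drift}
x_j-x_{j-1}=\eta_j\big((\zeta_j+e_j)/F-d_j\big).
\end{equation}
Monotonicity of $\partial\phi$ gives $\ip{d_j,x_j-x_{j-1}}\ge0$. As $d_j\in\cC-\cC$, this yields $F\|d_j\|^2\le2\|\zeta_j\|_\cC+\|d_j\|\|e_j\|$. Hence $\|d_j\|^2\le4\|\zeta_j\|_\cC/F+\|e_j\|^2/F^2$, and
\begin{equation}\label{e:gdrift}
\E\|d_j\|^2\lesssim\omega/F,\qquad\E\|g_j-\bar g\|^2\lesssim(J+1)^2\omega/F .
\end{equation}

\emph{Proof of (i).} Let $\Psi_0$ be the initial state, $\cU$ the whole circuit, and $\cU_{<j}$ the part before stage $j$. Let $K_j$ be the operator $K$ of stage $j$, controlled on $z_j$. Conjugation by a kick sends $\mathsf p$ to $\mathsf p-\beta G$. Therefore
\begin{equation}\label{e:p}
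-\cU^\dagger\mathsf p\,\cU=-\mathsf p+\sum_j\cU_{<j}^\dagger K_j\,\cU_{<j}.
\end{equation}
We have $\|\mathsf p\Psi_0\|=F\sqrt d/(2\eta)\le B/\sqrt F$. In the state $\cU_{<j}\Psi_0$, register $j$ is in its ground state. Write
\[
K_j-B_j\bar g=(K_j-B_jg_j)+B_j(g_j-\bar g).
\]
Bound the first part by Proposition~\ref{p:stage}(b), for each value of $z_j$, and the second part by \eqref{e:gdrift}. Minkowski's inequality and \eqref{e:weights} give $\E\|\hat g-\bar g\|^2\lesssim(J+1)^2\omega/F$. Since $J+1\lesssim\ln(2+d+R)$, this proves (i) for large $C$.

\emph{Proof of (ii).} Let $g'_j$ and $s_j$ be given by Proposition~\ref{p:stage}(c) for stage $j$. They depend on $z_j$ and on the random times. By \eqref{e:p}, $\E\hat g=\E\sum_j(B_j/B)g'_j$, which lies in $\cC$. Combining Proposition~\ref{p:stage}(c) with $\phi(x_j)\ge\phi(\bar x)+\ip{\bar g,x_j-\bar x}$ gives
\begin{equation}\label{e:minor}
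\phi(x)\ge\phi(\bar x)+\ip{g'_j,x-\bar x}-s_j-|\ip{g'_j-\bar g,x_j-\bar x}| .
\end{equation}
Proposition~\ref{p:stage}(b) and \eqref{e:gdrift} give $\E\|g'_j-\bar g\|^2\lesssim(J+1)^2\omega/F$. Summing \eqref{e:drift} and using Cauchy--Schwarz,
\[
\E|\ip{g'_j-\bar g,x_j-\bar x}|\le\sum_{l\le j}\eta_l\,\E\Big[\frac{2\|\zeta_l\|_\cC}F+\|g'_j-\bar g\|\Big(\frac{\|e_l\|}F+\|d_l\|\Big)\Big]\lesssim\frac{(J+1)\eta\omega}F .
\]
Average \eqref{e:minor} with weights $B_j/B$, take expectations, and use \eqref{e:weights}. This proves (ii).

\emph{Proof of (iii).} Fix the random times and put $\mathsf p_v=\ip{\mathsf p,v}$. Since $\|v\|F/\eta\le B$, we have $\|\mathsf p_v\Psi_0\|\le B$ and $\|\mathsf p_v^2\Psi_0\|\le B^2$. A kick of weight $\beta$ raises $\|\mathsf p_v\Psi\|$ by at most $\beta$. So every intermediate state $\Psi$ has $\|\mathsf p_v\Psi\|\le2B$.

Consider one kick, in a representation where it is a multiplication operator. Restrict to a line $w=w_0+sv$, with all other variables fixed. There the kick multiplies by $M(s)=e^{-i\beta\varphi(s)}$, where $\varphi$ is convex and $1$-Lipschitz. For $r>0$ let $\Box\Psi(s)=\Psi(s+r)-2\Psi(s)+\Psi(s-r)$. Then
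\[
\Box(M\Psi)(s)=M(s+r)\,\Box\Psi(s)+\big(M(s-r)-M(s+r)\big)\big(\Psi(s-r)-\Psi(s)\big)+\Box M(s)\,\Psi(s).
\]
The middle term has norm at most $2\beta r\cdot2Br$. For the last term, $|\Box M|\le\beta\,\Box\varphi+\beta^2r^2$. Convexity gives $0\le\Box\varphi\le2r$ and $\int\Box\varphi\,ds\le2r^2$, so $\int(\Box\varphi)^2ds\le4r^3$. On each line,
\[
\sup_s|\Psi|^2\le\Big(\int|\Psi|^2ds\Big)^{1/2}\Big(\int|\partial_s\Psi|^2ds\Big)^{1/2}.
\]
Integrating over the lines and using Cauchy--Schwarz, we get $\|(\Box\varphi)\Psi\|^2\le4r^3\|\mathsf p_v\Psi\|\le8r^3B$.

Thus for $r\le1/B$, one kick raises $\|\Box\Psi\|$ by $\cO(\beta B^{1/2}r^{3/2})$. Initially $\|\Box\Psi_0\|\le r^2B^2$. Since $\Box=-2(1-\cos r\mathsf p_v)$, the final state satisfies
\[
\E(1-\cos r\mathsf p_v)^2\lesssim(Br)^3\qquad(0\le r\le1/B).
\]
Average over $r\in[0,1/(\lambda B)]$. When $|\mathsf p_v|\ge\lambda B$, the average of $(1-\cos r\mathsf p_v)^2$ is at least a positive absolute constant. This proves (iii).
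\end{proof}

\section{Convex optimization with proximal estimates}\label{a:opt}

We analyze each algorithm with exact samples of $\hat g$, and show that its expected error is at most $\eps/10$. We then choose $\xi$ and $\theta$ so that the total variation errors of all calls add up to at most $1/10$. Markov's inequality gives success probability at least $2/3$.

\subsection{Euclidean geometry}

A single estimate does not give a good point, since the error in $z-\eta\hat g$ enters $\phi$ to first order. Repeated half steps fix this.

\begin{lemma}\label{l:half}
Let $\phi$ have width $\omega$, and let $\cK\supseteq\cC$ be a known closed convex set with $\cK=-\cK$. Using $\lceil\log_2(1/\nu)\rceil$ calls to Theorem~\ref{t:est}, with proximal parameters in $[\eta\nu,\eta]$, one obtains $\hat x\in z+\eta\cK$ with
\[
\E\big[\phi(\hat x)+\|\hat x-z\|^2/(2\eta)\big]\le\phi_\eta(z)+2\eta\nu .
\]
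\end{lemma}
\begin{proof}
Put $z^0=z$, $\eta_j=2^{-j}\eta$ and $l=\lceil\log_2(1/\nu)\rceil$. For $j<l$, estimate $g=\nabla\phi_{\eta_j}(z^j)$, let $c_j$ be the Euclidean projection of the estimate onto $\cK$, and set $z^{j+1}=z^j-\eta_{j+1}c_j$. Then $\E\|c_j-g\|^2\le\nu$.

At the point $z^j-\eta_{j+1}g$, the function $\phi_{\eta_{j+1}}$ has gradient $g$ and value $\phi_{\eta_j}(z^j)-\eta_j\|g\|^2/4$. By smoothness,
\begin{align*}
\phi_{\eta_{j+1}}(z^{j+1})&\le\phi_{\eta_j}(z^j)-\frac{\eta_j}4\|g\|^2-\frac{\eta_j}2\ip{g,c_j-g}+\frac{\eta_j}4\|c_j-g\|^2\\
&=\phi_{\eta_j}(z^j)-\frac{\eta_j}4\|c_j\|^2+\frac{\eta_j}2\|c_j-g\|^2 .
\end{align*}
Let $\hat x=z^l$. Cauchy--Schwarz gives $\|\hat x-z\|^2/(2\eta)\le\sum_j\eta_j\|c_j\|^2/4$. Also $\phi(\hat x)\le\phi_{\eta_l}(\hat x)+\eta\nu/2$. Summing over $j$ proves the lemma.
\end{proof}

\begin{theorem}\label{t:euc}
Let $\phi:\R^d\to\R$ have width $\omega$, and let $\mu,\eps>0$ satisfy $\mu\eps\le1$. Suppose that
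\[
\theta\le\frac{\eps(\mu\eps)^2}{\omega^2\sqrt d\,\polylog(2d\omega/(\mu\eps))}.
\]
Then an $\eps$-minimizer of $\phi+\frac\mu2\|\cdot\|^2$ can be found with probability at least $2/3$ using $\tO(\omega^{11/6}(\mu\eps)^{-5/6})$ queries.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:half} with $z=0$, $\eta=1/\mu$, $\nu=\mu\eps/20$, $R=1$ and $\cK=\R^d$. Each call has $B_*\lesssim F^2\sqrt d/(\eta\nu)$, with $F=\tO(\omega/\nu)$.
\end{proof}

\subsection{The simplex}

\begin{theorem}\label{t:simplex}
Let $f:\R^m\to\R$ have simplex width $\omega$, and let $\eps\in(0,1/4]$. Suppose that
\[
\theta\le\frac{\eps^3}{\omega^2\sqrt m\,\polylog(m\omega/\eps)}.
\]
Then a point $\tilde y\in\Delta^m$ with $f(\tilde y)\le\min_{\Delta^m}f+\eps$ can be found with probability at least $2/3$ using $\omega^{11/6}\eps^{-23/12}\polylog(m\omega/\eps)$ queries.
\end{theorem}
\begin{proof}
We may assume $m\ge2$. It suffices to reach expected error $\cO(\eps)$ and then rescale $\eps$.

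\emph{Local coordinates.} For a strictly positive $\pi\in\Delta^m$, define
\[
\Lambda_\pi=\mathrm{diag}(\sqrt\pi)\big(I-\sqrt\pi\sqrt\pi^{\top}\big),\qquad\phi^\pi(x)=f(\pi+\Lambda_\pi x).
\]
The subgradients of $\phi^\pi$ lie in $\cC=\Lambda_\pi^\top\cG$. This set is an orthogonal projection of $\sqrt\pi\circ\cG$, so $\phi^\pi$ has width $\omega$ by Jensen's inequality. Its elements have coordinates $\sqrt{\pi_i}(g_i-\ip{g,\pi})$ with $g\in\cG$. Hence
\[
\cC\subseteq\cK_\pi:=\{c:\ \ip{c,\sqrt\pi}=0,\ |c_i|\le2\sqrt{\pi_i}\text{ for all }i\}.
\]
For $y\in\Delta^m$, the point $x^y$ with coordinates $(y_i-\pi_i)/\sqrt{\pi_i}$ satisfies $\phi^\pi(x^y)=f(y)$.

\emph{The algorithm.} Put $\eta=\nu=\sqrt\eps$, $R=\sqrt{m/\eps}$ and $T=\lceil\eps^{-3/2}\ln m\rceil$. Let $p_1$ be uniform. For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*]
\item Set $\pi_t=(1-\eps)p_t+\eps p_1$.
\item Apply Theorem~\ref{t:est} to $\phi^{\pi_t}$ at $z=0$, obtaining $\hat g_t$.
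\item Let $c_{t,i}$ be $\hat g_{t,i}/\sqrt{\pi_{t,i}}$ clipped to $[-1/\eta,1/\eta]$.
\item Set $p_{t+1,i}\propto p_{t,i}\exp(-\eta c_{t,i}/16)$.
\end{enumerate}
Then choose $t\in[T]$ uniformly at random. Apply Lemma~\ref{l:half} to $\phi^{\pi_t}$ with $z=0$ and $\cK=\cK_{\pi_t}$, and output $\tilde y=\pi_t+\Lambda_{\pi_t}\hat x$. Since $\hat x\in\eta\cK_{\pi_t}$ and $\eta\le1/2$, this point lies in $\Delta^m$.

\emph{Analysis.} Let $y$ minimize $f$ on $\Delta^m$. The usual multiplicative weights bound, which follows from $e^{-s}\le1-s+s^2$ for $|s|\le1$, is
\begin{equation}\label{e:mw}
\sum_{t=1}^T\Big(\ip{c_t,p_t-y}-\frac\eta{16}\sum_ip_{t,i}c_{t,i}^2\Big)\le\frac{16\ln m}\eta .
\end{equation}
Fix a round, condition on the past, and drop the index $t$. Put $s_i=\E\hat g_i/\sqrt{\pi_i}$, so that $|s_i|\le2$. Let $v$ be the $i$th basis vector divided by $2\sqrt{\pi_i}$. Then $\|v\|_\cC\le1$ and $\|v\|\le R$, so property (iii) gives
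\[
|\E c_i-s_i|\lesssim\int_{1/\eta}^\infty\lambda^{-3}d\lambda\le\eps .
\]
Together with $\|p-\pi\|_1\le2\eps$, this yields
\[
\E\ip{c,p-y}\ge\ip{s,\pi-y}-\cO(\eps)=-\ip{\E\hat g,x^y}-\cO(\eps).
\]
Apply (ii) at $x^y$, noting that $\bar x=-\eta\bar g$. Property (i) gives $\ip{\E\hat g,\bar g}\ge\frac34\|\bar g\|^2-\nu$. Hence
\[
-\ip{\E\hat g,x^y}\ge\phi^\pi(\bar x)-f(y)+\tfrac34\eta\|\bar g\|^2-2\eps .
\]
Finally, $p\le2\pi$ and (i) give
\[
\frac\eta{16}\,\E\sum_ip_ic_i^2\le\frac\eta8\,\E\|\hat g\|^2\le\frac\eta4\|\bar g\|^2+\frac\eps4 .
\]
Recall that $\phi^\pi_\eta(0)=\phi^\pi(\bar x)+\eta\|\bar g\|^2/2$. So the $t$th term of \eqref{e:mw} has conditional mean at least $\phi^{\pi_t}_\eta(0)-f(y)-\cO(\eps)$. By Lemma~\ref{l:half},
\[
\E f(\tilde y)\le\frac1T\sum_t\E\,\phi^{\pi_t}_\eta(0)+2\eps\le f(y)+\frac{16\ln m}{\eta T}+\cO(\eps)=f(y)+\cO(\eps).
\]

\emph{Cost.} There are $\tO(\eps^{-3/2})$ calls, each using $\tO(\omega^{11/6}\eps^{-5/12})$ queries. A call in the main loop has $B_*=\tO(\omega^2\sqrt m\,\eps^{-3/2})$. Each of the $\cO(\log(1/\eps))$ final calls has $B_*=\tO(\omega^2\sqrt m\,\eps^{-2})$. These sum to $\tO(\omega^2\sqrt m\,\eps^{-3})$, which gives the condition on $\theta$.
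\end{proof}

\subsection{Eigenvalue objectives}

Theorem~\ref{t:main} follows from Theorem~\ref{t:simplex} and the next lemma.

\begin{lemma}\label{l:sdpwidth}
The function $f$ in \eqref{e:eig} has simplex width $1+\sqrt{2\ln2n}$.
\end{lemma}
\begin{proof}
Its subgradients lie in $\cG=\{(\mathrm{tr}\,M_iY)_{i\le m}:Y\succeq0,\ \mathrm{tr}\,Y=1\}\subseteq[-1,1]^m$. For this set,
\[
\|\sqrt\pi\circ\zeta\|_\cG=\Big\|\sum_i\zeta_i\sqrt{\pi_i}M_i\Big\|_{\rm op}.
\]
For symmetric $n\times n$ matrices $H_i$, one has $\E\|\sum_i\zeta_iH_i\|_{\rm op}\le(2\|\sum_iH_i^2\|_{\rm op}\ln2n)^{1/2}$ \cite[Theorem~4.1.1]{Tro15}. Here $\|\sum_i\pi_iM_i^2\|_{\rm op}\le1$. The displayed norm is a $1$-Lipschitz function of $\zeta$, so its variance is at most $1$ by the Gaussian Poincar\'e inequality.
\end{proof}

\section{Proofs of the lower bounds}\label{a:lower}

In both parts we write $y=(y^+,y^-)$ and $x=y^+-y^-$. This maps the simplex onto the $\ell_1$ unit ball of half the dimension.

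\begin{proof}[Proof of Theorem~\ref{t:lower}(a)]
Let $k$ be the largest power of two below $\eps^{-2}$. Let $H$ be a $k\times k$ Hadamard matrix and let $s\in\{\pm1\}^k$ be uniform. Put $u=Hx$ and $f(y)=\max_js_ju_j$. This is a diagonal instance of \eqref{e:eig} with $m=2k$ and $n=k$. The point $x=-k^{-3/2}H^\top s$ has $\|x\|_1\le1$ and value $-k^{-1/2}<-\eps$. So a correct output has $s_ju_j<0$ for every $j$.

The oracle answers a query by inspecting the signs in order of decreasing $|u_j|$. It stops at the first $j$ with $s_ju_j\ge0$ and returns that affine piece, which is a maximizer. If there is no such $j$, it has inspected all signs, and it returns the first maximizer. Each sign not inspected before ends the scan with probability at least $1/2$. A query therefore inspects at most two new signs in expectation.

After $k/20$ queries, with probability at least $4/5$, at least $k/2$ signs are uninspected. These are still uniform given the history. The success probability is thus at most $1/5+2^{-k/2}<2/3$.

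For the Euclidean claim take $\phi(u)=\max_js_ju_j$ on $\R^k$, with $k=\lfloor1/(4\mu\eps)\rfloor$. The minimum of $\phi+\frac\mu2\|\cdot\|^2$ is $-1/(2\mu k)<-\eps$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(b)]
Let $k$ be the largest odd integer with $k\le1/(9\eps^2)$. Put $\kappa=k^{-3/2}/10$, $d=\lceil Ck^3\ln k\rceil$ and $m=2d$. Draw $h_1,\dots,h_k\in\{\pm1\}^d$ independently and uniformly. Let $[x]$ be the result of clipping each coordinate of $x$ to $[-1/d,1/d]$. Define
\[
N_t(u)=\max_{j\le t}\big(\ip{h_j,u}-j\kappa\big),\qquad f_t(y)=N_t([x])+\|x-[x]\|_1,\qquad f=f_k .
\]
If $\|u\|_\infty\le1/d$, then $\|x-u\|_1=\|x-[x]\|_1+\|[x]-u\|_1$. Since $N_t$ is $1$-Lipschitz in $\ell_1$, it follows that $f_t(y)=\min_{\|u\|_\infty\le1/d}\{N_t(u)+\|x-u\|_1\}$. So $f_t$ is convex and $1$-Lipschitz in $\ell_1$.

Let $x^\star=-\mathrm{sign}(\sum_jh_j)/d$. By symmetry and Khintchine's inequality, $\E\ip{h_j,x^\star}\le-1/\sqrt{2k}$. The coordinates are independent, so Hoeffding's inequality gives $\min_{\Delta^m}f\le-1/(2\sqrt k)$ with probability at least $0.99$.

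For fixed $x$, Hoeffding's inequality also gives $\Pr[|\ip{h_j,[x]}|>\kappa/3]\le2e^{-\kappa^2d/18}\le k^{-10}$ when $C$ is large. If $|\ip{h_j,[x]}|\le\kappa/3$ for all $j\ge t$, then $f(y)=f_t(y)$.

Let the oracle round values to any fixed precision, and consider an algorithm with $k-1$ queries. Compare it with the run in which query $t$ is answered by $f_t$. In that run, the state before query $t$ is independent of $h_t,\dots,h_k$. The two oracles therefore differ on that state by at most $4k\cdot k^{-10}$ in expected squared norm. Summing over the queries, the two final states are at expected distance at most $2k^{-7/2}$.

The output of the modified run is independent of $h_k$. With probability at least $1-k^{-10}$, its value is at least $-\kappa/3-k\kappa\ge-1/(7\sqrt k)$. This exceeds $-1/(2\sqrt k)+\eps$, because $\eps\le1/(3\sqrt k)$. So the algorithm succeeds with probability less than $2/3$ on some instance.
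\end{proof}

\end{document}
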